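\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[ruled,vlined,noend]{algorithm2e}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Coupling the bouncy particle sampler\\ at a cost nearly linear in the dimension}
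\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two copies of a continuous-time sampler that merge with a time delay $\Delta$ yield unbiased estimators. For the bouncy particle sampler, \citet{CSC} proved that the coupling time can be given geometric tails, if the potential behaves like a homogeneous function and $\Delta$ exceeds an unknown threshold. Their constants are unspecified. We study a coupling that reflects the velocities at shared refreshment times and leaves the bounces independent. Its coupling time has geometric tails for every $\Delta$ whenever the sampler is geometrically ergodic. Our main result is quantitative. Let the potential on $\R^d$ be $L$-smooth and $m$-strongly convex, up to a Lipschitz perturbation, and let the refreshment rate $\lambda$ exceed $\sqrt{Ld}$ by a polylogarithmic factor. From a cold start, the two copies then merge in time $O\{(\lambda/m)\log(\lambda^2/m)\}$, uniformly in $\Delta$. No coupling improves on this bound by more than the logarithm. The resulting unbiased estimator costs $\widetilde O(dL/m)$ gradient evaluations.
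\end{abstract}

\section{Introduction}\label{sec:intro}

Piecewise deterministic Markov process (PDMP) samplers estimate expectations under a distribution $\pi(x)\propto\exp\{-U(x)\}$ on $\R^d$ by averaging along a trajectory. A trajectory of finite length remembers its starting point. The average is therefore biased, and running many trajectories in parallel does not remove the bias. For Markov chains, \citet{GR} and \citet{JOA} removed it by simulating two chains that eventually coincide, and \citet{CSC} carried the method over to PDMPs. Its price is the time needed for the two copies to meet.

In this article we bound that time for the bouncy particle sampler (BPS), with explicit dependence on the dimension and on the conditioning of the target. We begin by recalling the estimator, the sampler, and what is known about them.

\subsection{Unbiased estimation from delayed couplings}

Let $Z^1$ and $Z^2$ be two copies of a Markov process with initial distribution $\pi_0$ and invariant distribution $\bar\pi$. In the terminology of \citet{CSC}, they are \emph{$\Delta$-coupled}, with \emph{coupling time} $\kappa$, if $Z^1_{t+\Delta}=Z^2_t$ for all $t\ge\kappa$. The simplest estimator of $\bar\pi(h)$ in that work is
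\begin{equation}\label{eq:drg}
\mathrm{DRG}(k,\Delta)=h(Z^1_{k\Delta})+\sum_{n\ge k}\bigl\{h(Z^1_{(n+1)\Delta})-h(Z^2_{n\Delta})\bigr\},
\end{equation}
in which the terms with $n\Delta\ge\kappa$ vanish. Under convergence and moment conditions on $h$, this estimator and its averaged and time-integrated variants are unbiased with finite variance, provided that
\begin{equation}\label{eq:tails}
\PP(\kappa>t)\le a e^{-bt}\quad\text{for some } a,b>0 \text{ and all } t\ge0.
\end{equation}

\subsection{The bouncy particle sampler}

We assume throughout that $U$ is of class $C^2$ and that $\pi(|\nabla U|)<\infty$. The BPS \citep{PW,BVD} is a process $Z_t=(x_t,v_t)$ with $\dot x_t=v_t$ and piecewise constant velocity. At rate $\ip{v_t}{\nabla U(x_t)}_+$ it \emph{bounces}: $v$ becomes $v-2\ip{v}{\hat g(x)}\hat g(x)$, where $\hat g=\nabla U/|\nabla U|$ (a fixed unit vector where $\nabla U=0$). At a constant rate $\lambda>0$ it is \emph{refreshed}: $v$ is redrawn from $\cN(0,I)$. The process does not explode, and its semigroup $P_t$ preserves $\bar\pi=\pi\otimes\cN(0,I)$ \citep{DGM21}.

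We call a piece of trajectory with bounces but no refreshment a \emph{flight}, and write $Q_t$ for the semigroup without refreshment. Since $\|P_t(z,\cdot)-Q_t(z,\cdot)\|_{\mathrm{TV}}\le\lambda t$, letting $\lambda\downarrow0$ shows that $Q_t$ also preserves $\bar\pi$. A flight is \emph{standard} if its initial velocity and its duration are independent with laws $\cN(0,I)$ and $\mathrm{Exp}(\lambda)$. The final position of a standard flight from $x$ has a law $K(x,\cdot)$, and the kernel $K$ preserves $\pi$.

\subsection{Coupling times and mixing times}\label{subsec:known}

The main result of \citet{CSC} on the BPS establishes \eqref{eq:tails} for all $\Delta$ above some threshold $\bar\Delta$. Besides integrability conditions, it requires that $|\nabla U|\asymp U^{1-\varsigma}$ and $\|\nabla^2U\|=O(U^{1-2\varsigma})$ at infinity, for some $\varsigma\in(0,1)$. The proof uses the drift and minorisation conditions of \citet{DGM20}, who track the dimension only in a toy model, and it gives no values for $a$, $b$ or $\bar\Delta$. The growth of $\kappa$ with $d$ is studied numerically. \citet{DPBD} do obtain explicit contraction rates by coupling, but for a scaling limit of the BPS.

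Much more is known about a single copy. Explicit $L^2$ rates are due to \citet{ADNR} and \citet{LW}. For $m$-strongly convex and $L$-smooth potentials, \citet{LLa} show that an approximate sample costs $\widetilde O(d\sqrt{L/m})$ gradient evaluations from a cold start. \citet{LLb} allow non-convex potentials with log-Sobolev constant $m$, and obtain a cold-start mixing time $\widetilde O(\sqrt{Ld}/m)$. These results do not provide a coupling that can be simulated. To our knowledge, no such coupling of the BPS has been proved to meet in a time polynomial in $d$, even for strongly log-concave targets.

\subsection{Organisation and contributions}

\begin{enumerate}
\item In Section~\ref{sec:coupling}, we describe a coupling that needs no time synchronisation and no coupled thinning. It satisfies \eqref{eq:tails} for every $\Delta$ as soon as the BPS is geometrically ergodic. This covers all the targets of \citet{CSC} and removes $\bar\Delta$.
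\item In Section~\ref{subsec:main}, we state our main result, Theorem~\ref{thm:main}. It is a version of \eqref{eq:tails} with explicit polynomial dependence on $d$, $m$, $L$ and $\lambda$, for a class of potentials that includes non-convex ones.
\item In Sections~\ref{subsec:cost} and~\ref{subsec:lower}, we deduce that \eqref{eq:drg} costs $\widetilde O(dL/m)$ gradient evaluations, and we show that the theorem is sharp up to one logarithm.
\end{enumerate}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for $L^p$ norms. Total variation distances lie in $[0,1]$, and $\widetilde O$ hides polylogarithmic factors.

\section{Coupling the BPS at its refreshment events}\label{sec:coupling}

\subsection{The coupling construction}

In Algorithm~\ref{alg:coupling} the two processes share their refreshment clock. At each refreshment, the time $\tau$ to the next one is drawn first. The velocities are then drawn from the reflection-maximal coupling \citep{BEZ,JOA}, so that the positions are as likely as possible to agree after time $\tau$ in the absence of bounces. Looking ahead to the next refreshment in this way comes from \citet{DGM20}, who use it for a single attempt that fails if a bounce intervenes. \citet{CSC} repeat the attempt over windows of length $\Delta$ and resynchronise the event times after bounces. We apply it at every refreshment, regardless of any bounces.

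\begin{algorithm}[tbp]
\caption{$\Delta$-coupling of the BPS by reflection}\label{alg:coupling}
\DontPrintSemicolon
Draw $Z^1_0$ and $Z^2_0$ independently from $\pi_0$\;
Run $Z^1$ up to its first refreshment after time $\Delta$, and call that time $\Delta+T_0$\;
Run $Z^2$ for a time $T_0$ without refreshment\;
\For{$k=0,1,\ldots$}{
  Let $X^1_k,X^2_k$ be the current positions, $\delta_k=X^1_k-X^2_k$ and $r_k=|\delta_k|$\;
  Draw $\tau\sim\mathrm{Exp}(\lambda)$ and $\xi^1\sim\cN(0,I)$ independently, and set $T_{k+1}=T_k+\tau$\;
  \eIf{$r_k=0$}{
    Extend both processes by the same flight, with duration $\tau$ and initial velocity $\xi^1$\;
  }{
    Set $\hat\delta_k=\delta_k/r_k$\;
    With probability $1\wedge\exp\{-r_k(r_k+2\tau\ip{\hat\delta_k}{\xi^1})/(2\tau^2)\}$, \emph{accept}: $\xi^2=\xi^1+\delta_k/\tau$\;
    Otherwise, \emph{reflect}: $\xi^2=\xi^1-2\ip{\hat\delta_k}{\xi^1}\hat\delta_k$\;
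    Extend the processes by independent flights, with duration $\tau$ and initial velocities $\xi^1,\xi^2$\;
  }
}
\end{algorithm}

Let $\cF_k$ contain everything generated before iteration $k$. The acceptance probability is $1\wedge\cN(\xi^1+\delta_k/\tau;0,I)/\cN(\xi^1;0,I)$, so that $\xi^2\sim\cN(0,I)$ given $\cF_k$ and $\tau$, as for any reflection-maximal coupling. Given $\cF_k$, each process thus performs a standard flight. It follows that each is a BPS started from $\pi_0$, and that each $(X^i_k)$ is a Markov chain with kernel $K$ for the filtration $(\cF_k)$. The pair $(X^1_k,X^2_k)$ is also a Markov chain. The processes are $\Delta$-coupled with
\[
\kappa=T_\nu,\qquad \nu=\inf\{k:r_k=0\}.
\]

Suppose that $r_k>0$. Without bounces, the next difference of positions would be
\begin{equation}\label{eq:beta}
\delta_k+\tau(\xi^1-\xi^2)=(r_k+\beta_k)\hat\delta_k,\qquad \beta_k=\tau\ip{\hat\delta_k}{\xi^1-\xi^2}.
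\end{equation}
Here $\beta_k=-r_k$ on acceptance and $\beta_k=2\tau\ip{\hat\delta_k}{\xi^1}$ on reflection. Acceptance is certain when $r_k+2\tau\ip{\hat\delta_k}{\xi^1}\le0$, and so $r_k+\beta_k\ge0$ in all cases.

\subsection{Verifying the tail assumption for every time delay}

\begin{assumption}[Geometric ergodicity]\label{ass:geom}
There are $a_0,b_0>0$ and a finite measurable function $W\ge1$ with $\bar\pi(W)<\infty$, such that $|P_tf(z)-\bar\pi(f)|\le a_0e^{-b_0t}W(z)$ for all $z$, all $t\ge0$ and all measurable $f$ with $|f|\le W$.
\end{assumption}

By Theorem 4 of \citet{DGM20}, the conditions of \citet{CSC} imply this assumption for every $\lambda>0$, with $W(x,v)=\exp\{c\,U^\varsigma(x)\}+\exp(c'|v|^2)$ for some $c,c'>0$.

\begin{proposition}\label{prop:all}
Under Assumption~\ref{ass:geom}, there are $a,b>0$ such that Algorithm~\ref{alg:coupling} satisfies $\PP(\kappa>t)\le a\,\pi_0(W)e^{-bt}$ for all $\pi_0$, all $\Delta\ge0$ and all $t\ge0$.
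\end{proposition}

The proof, in Appendix~\ref{app:all}, is a drift and minorisation argument in the spirit of \citet{JOA}. It gives no useful control of the constants, for which we need a different method.

\section{Scaling of coupling times with the dimension}\label{sec:scaling}

\subsection{An explicit bound}\label{subsec:main}

\begin{assumption}[Perturbed strong convexity]\label{ass:convex}
For some $0<m\le L$ and $\chi\ge0$, the gradient $\nabla U$ is $L$-Lipschitz and $U=U_0+U_1$. Here $U_0$ and $U_1$ are of class $C^1$, $U_0$ is $m$-strongly convex, and $|\nabla U_1|\le\chi\sqrt m$.
\end{assumption}

The Gaussian and logistic regression examples of \citet{CSC} satisfy this with $\chi=0$. A finite mixture of Gaussians with identity covariance and means of norm at most $\chi$ satisfies it with $m=1$ and $L=1+\chi^2$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:convex}, there are constants $C_0,C,c>0$, depending only on $\chi$, with the following property. Suppose that
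\begin{equation}\label{eq:lambda}
\lambda\ge C_0\sqrt{Ld}\,\log^5(eLd/m)
\end{equation}
and that $M=\|\mathrm d\pi_0/\mathrm d\bar\pi\|_{L^2(\bar\pi)}$ is finite. Then, for every $\Delta\ge0$ and $t\ge0$, Algorithm~\ref{alg:coupling} satisfies
\begin{equation}\label{eq:main}
\PP(\kappa>t_0+t)\le\exp\Bigl(-\frac{c\,m\,t}{\lambda}\Bigr),\qquad
t_0=C\Bigl(\frac\lambda m\log\frac{\lambda^2}{m}+\frac{\log M}{\lambda}\Bigr).
\end{equation}
The bound remains true if $Z^1_0$ and $Z^2_0$ have different laws, each with a density of norm at most $M$ in $L^2(\bar\pi)$.
\end{theorem}

The constants are universal for strongly log-concave targets. Taking $Z^1_0\sim\bar\pi$ gives
\begin{equation}\label{eq:tv}
\|\pi_0P_{t_0+t}-\bar\pi\|_{\mathrm{TV}}\le e^{-cmt/\lambda}.
\end{equation}
A refreshment rate of order $\sqrt d$ is the natural one when velocities are $\cN(0,I)$. It is the order at which the bounds of \citet{LW} and \citet{LLa} are optimised. After rescaling the speed, it is also the order recommended by \citet{BKR}.

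The proof is in Appendix~\ref{app:main}, and we describe its main difficulty here. The mean displacement that bounces cause during a standard flight from $x$ is roughly $-\phi(x)\nabla U(x)/\lambda^2$, for a scalar function $\phi$ with $\pi(\phi)=1$. This vector field need not be monotone, even for convex $U$. The drift of $r_k^2$ consequently contains an error proportional to
\[
\{\phi(X^1_k)-\phi(X^2_k)\}\{U(X^1_k)-U(X^2_k)\},
\]
whose second factor is typically of order $\sqrt d$. We control this error only after summing over $k$. Along a typical trajectory, both $U(X_k^i)$ and the partial sums of $\phi(X_k^i)-1$ are $1/2$-H\"older in $k$, and this forces cancellation in the sum. Both properties concern one process at a time, so they hold under any coupling. The remaining error is dominated by the noise of the reflections, through a concave function of the distance as in \citet{LR} and \citet{Eb}.

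\begin{remark}
The proof of Theorem~\ref{thm:main} does not use the independence of the two flights. Their bounces may be coupled in any way, as long as each flight has the correct law given $\cF_k$, $\tau$, $\xi^1$ and $\xi^2$.
\end{remark}

\subsection{Cost of the unbiased estimator}\label{subsec:cost}

We simulate bounces by thinning. If the latest gradient evaluation in the current flight was at time $s'$, the rate at time $s$ is bounded by
\begin{equation}\label{eq:thin}
\ip{v_{s'}}{\nabla U(x_{s'})}_++L|v_{s'}|^2(s-s').
\end{equation}
As initial distribution we take the cold start
\begin{equation}\label{eq:cold}
\pi_0=\cN\bigl(x_\circ-\nabla U(x_\circ)/L,\;I/L\bigr)\otimes\cN(0,I),
\end{equation}
where $x_\circ$ is any point with $|\nabla U(x_\circ)|\le\lambda$.

\begin{corollary}\label{cor:cost}
Let Assumption~\ref{ass:convex}, \eqref{eq:lambda} and \eqref{eq:cold} hold. There are $C,C'$, depending only on $\chi$, such that the following statements are true.
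\begin{enumerate}
\item For every $\Delta\ge0$, $\E\kappa\le C(\lambda/m)\log(\lambda^2/m)$.
\item Let $|h|\le1$, $\varepsilon\in(0,1)$, $\Delta=\lambda/m$ and $k=\lceil C\log\{\lambda^2/(m\varepsilon)\}\rceil$. Then $\mathrm{DRG}(k,\Delta)$ has mean $\bar\pi(h)$ and variance at most $\mathrm{Var}_{\bar\pi}(h)+\varepsilon$. Its expected number of gradient evaluations is at most $C'(\lambda^2/m)\log\{\lambda^2/(m\varepsilon)\}$.
\end{enumerate}
With equality in \eqref{eq:lambda}, the expected coupling time is $\widetilde O(\sqrt{Ld}/m)$ and the expected cost is $\widetilde O(dL/m)$.
\end{corollary}

\subsection{Sharpness}\label{subsec:lower}

\begin{proposition}\label{prop:lower}
Let $\pi$ be a centred Gaussian distribution with $mI\preceq\nabla^2U\preceq LI$ and variance $1/m$ along a unit vector $u$, and assume \eqref{eq:lambda}. Let $\pi_0$ be $\bar\pi$ conditioned on $\ip ux>0$, so that $M=\sqrt2$. For all large enough $\Delta$, every $\Delta$-coupling of the BPS satisfies
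$\PP\{\kappa>\lambda/(5120\,m)\}\ge1/4$.
\end{proposition}

Corollary~\ref{cor:cost} and Proposition~\ref{prop:lower} are proved in Appendix~\ref{app:cost}.

\begin{remark}
A single BPS already needs of order $d$ bounces for its burn-in, whatever $\lambda$ is. Take $U(x)=|x|^2/2$ and $x_0\sim\cN(0,I/2)$. The expected number of bounces up to time $t$ is $\E\int_0^t\ip{v_s}{\nabla U(x_s)}_+\dd s\ge\E\{U(x_t)-U(x_0)\}_+$. Now $U/d$ concentrates at $1/4$ initially and at $1/2$ under $\pi$. For large $d$, the expectation is therefore at least $d/10$ once the law of $x_t$ is within $1/2$ of $\pi$ in total variation.
\end{remark}

\section{Discussion}

For targets with bounded $L/m$ and $\chi$, an unbiased estimator built from the BPS costs no more, up to logarithms, than the worst-case burn-in of the sampler. Several questions remain open.

\paragraph{Smaller refreshment rates.}
Below the threshold \eqref{eq:lambda} we only have Proposition~\ref{prop:all}. In particular, Theorem~\ref{thm:main} does not explain the experiments of \citet{CSC}, which use their own coupling and a refreshment rate of order one. The exponent $5$ in \eqref{eq:lambda} has not been optimised.

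\paragraph{The condition number.}
For convex potentials, the cost in Corollary~\ref{cor:cost} exceeds that of an approximate sample in \citet{LLa} by a factor $\sqrt{L/m}$. By Proposition~\ref{prop:lower}, a coupling time that closes this gap for all $\Delta$ would require a refreshment rate below \eqref{eq:lambda}.

\paragraph{Other samplers.}
Our proof uses Gaussian refreshment, straight trajectories, and the fact that bounces act along $\nabla U$. It does not cover the boomerang, coordinate or Zig-Zag samplers.

\appendix

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}

In this appendix, constants may depend on $U$, $\lambda$ and the quantities in Assumption~\ref{ass:geom}. They do not depend on $\pi_0$, on $\Delta$, or on the time $t_1$ introduced below.

\paragraph{A drift function at refreshment times.}
Let $\widetilde W=\frac\lambda2\int_0^\infty e^{-\lambda s/2}P_sW\dd s$. Assumption~\ref{ass:geom} gives $1\le\widetilde W\le CW$ and $P_t\widetilde W\le a_0e^{-b_0t}\widetilde W+\bar\pi(W)$. It also gives $\|P_t(z,\cdot)-\bar\pi\|_{\mathrm{TV}}\le a_0e^{-b_0(t-s)}P_sW(z)$ for $s\le t$. We average the last bound over $s\in[0,1]$ and use that the distance is at most one. This yields
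\begin{equation}\label{eq:tvW}
\|P_t(z,\cdot)-\bar\pi\|_{\mathrm{TV}}\le Ce^{-b_0t/2}\,\widetilde W(z)^{1/2},\qquad t\ge1.
\end{equation}
If $T$ is the first refreshment time, the strong Markov property gives $\E_z[e^{-\lambda T/2}\widetilde W(Z_T)]\le\widetilde W(z)$. Set $w(x)=\int\widetilde W(x,v)^{1/2}\cN(\mathrm dv;0,I)$. Since $\E e^{\lambda T/2}=2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:wT}
\E_z\,w(x_T)=\E_z\,\widetilde W(Z_T)^{1/2}\le\{2\widetilde W(z)\}^{1/2}.
\end{equation}
In particular $\E\,w(X^i_0)\le C\pi_0(W)$ for $i=1,2$, uniformly in $\Delta$.

\paragraph{Meeting from a ball.}
Fix a ball of $\pi$-measure at least $3/4$, let $D$ be its diameter, and suppose that it contains two distinct positions $X^1_k,X^2_k$. On the event
\[
\{1\le\tau\le2,\quad \ip{\hat\delta_k}{\xi^1}\le-D/2,\quad |\xi^1|\le D\},
\]
which has a fixed positive probability, acceptance is certain and $|\xi^2|\le2D$. The bounce rates are then bounded, so that neither flight bounces with probability bounded below. Hence $r_{k+1}=0$ with probability at least some $2\varepsilon>0$.

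\paragraph{Rounds.}
Fix $t_1\ge1$. A round starts at a refreshment, with positions $x^1,x^2$. It lasts for a time $t_1$ and then until the second subsequent refreshment. Let $\bar w=w(x^1)+w(x^2)$, and let $\bar w'$ be the same quantity at the end of the round. The bound on $P_{t_1}\widetilde W$ and two uses of \eqref{eq:wT} give
\[
\E\bar w'\le Ce^{-b_0t_1/2}\bar w+C'.
\]
By \eqref{eq:tvW} and the invariance of $\bar\pi$ under $Q_t$, both positions lie in the ball at the first refreshment after $t_1$ with probability at least $1/2-Ce^{-b_0t_1/2}\bar w$. The round therefore ends without a meeting with probability at most $1-\varepsilon+Ce^{-b_0t_1/2}\bar w$. For $t_1$ large enough, it follows that a round multiplies the expectation of
\[
\one\{x^1\ne x^2\}\,\{1+\varepsilon\bar w/(2C')\}
\]
by at most $1-\varepsilon/2$. The probability of no meeting in $j$ rounds is thus at most $C\pi_0(W)(1-\varepsilon/2)^j$.

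The lengths of the rounds are i.i.d., with mean $t_1+2/\lambda$ and an exponential moment, and $T_0\sim\mathrm{Exp}(\lambda)$. Take $j=\lfloor t/(2t_1+4/\lambda)\rfloor$. By a Chernoff bound, the probability that round $j$ ends after time $t$ is exponentially small in $t$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

From now on, $c$ and $C$ are positive constants that depend only on $\chi$ and may change from line to line.

\subsection{Normalisation}

The process $(\lambda x_{t/\lambda},v_{t/\lambda})$ is a BPS with potential $U(\cdot/\lambda)$ and refreshment rate one. This rescaling commutes with Algorithm~\ref{alg:coupling}, divides $m$ and $L$ by $\lambda^2$, and leaves $\chi$ and $M$ unchanged. We may therefore assume that $\lambda=1$. Set
\[
p=7\log(1/m),\qquad \epsilon=\sqrt{Ldp},\qquad \eta^2=p^{9/2}\epsilon,\qquad G=\chi\sqrt m.
\]
If $\lambda=s\sqrt{Ld}\log^5(eLd/m)$ in the original units, with $s\ge C_0\ge2$, then $p\ge2$ and $\eta^2\le7^5(11+2\log s)^5/s$. By the choice of $C_0$, \emph{we may thus assume that $\eta$ is smaller than any given constant depending only on $\chi$}. The same is then true of $\epsilon\le\eta^2$ and of $m\le Ld\le\eta^4$. Note also that $G\le\chi\epsilon$.

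We record three facts. First, Assumption~\ref{ass:convex} implies
\begin{equation}\label{eq:bregman}
-\ip{x-y}{\nabla U(x)}\le U(y)-U(x)+\omega(|x-y|),\qquad \omega(r)=2Gr-mr^2/2.
\end{equation}

Second, $-U(x-y)\ge-U(x)+\ip y{\nabla U(x)}-L|y|^2/2$. Exponentiating and integrating in $x$ gives the well-known bound $\pi(e^{\ip y{\nabla U}})\le e^{L|y|^2/2}$. Each coordinate of $\nabla U$ therefore has norm at most $C\sqrt{Lp}$ in $L^{2p}(\pi)$, and
\begin{equation}\label{eq:grad}
\bigl\||\nabla U|\bigr\|_{L^{2p}(\pi)}\le C\epsilon.
\end{equation}

Third, the law of $\beta=\beta_k$ given $\cF_k$ depends only on $r=r_k$, and not on $d$ or $U$. By \eqref{eq:beta}, $\beta$ is the difference of two variables distributed as $\tau\xi$, where $\tau\sim\mathrm{Exp}(1)$ and $\xi\sim\cN(0,1)$ are independent. Hence
\begin{equation}\label{eq:betamom}
\E\beta=0,\qquad \E\beta^2\le8,\qquad \E\beta^6\le C,\qquad \lim_{r\to\infty}\E\beta^2=8.
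\end{equation}
For the limit, note that $\beta=2\tau\ip{\hat\delta_k}{\xi^1}$ except on acceptance, which has probability at most $\PP(|\beta|\ge r)\le8/r^2$.

\subsection{One flight}

Let $a(x,v)=\ip v{\hat g(x)}$. Under $\bar\pi$, this variable is $\cN(0,1)$ and independent of $x$. Write $\E_x$ for the expectation over a standard flight $(x_s,v_s)_{s\le\tau}$ from $x$. With $a_s=a(x_s,v_s)$ and $g_s=\nabla U(x_s)$, bounces occur at rate $(a_s)_+|g_s|$ and change the velocity by $-2a_{s-}\hat g(x_s)$. Define
\begin{gather*}
A=\int_0^\tau2(\tau-s)(a_s)_+^2\dd s,\qquad
H=\int_0^\tau|a_s||g_s|\dd s,\qquad
\Gamma=\tau\sum_{0<s\le\tau}|v_s-v_{s-}|,\\
\Lambda=\tau\int_0^\tau2(a_s)_+^2|g_s|\dd s,\qquad
\Xi=\tau^2\int_0^\tau4(a_s)_+^3|g_s|\dd s.
\end{gather*}
All their moments are finite, because the speed is constant during a flight and $\nabla U$ is Lipschitz. For $s\le\tau$ we have
\[
|x_s-x-sv_0|\le\Gamma,\qquad |U(x_s)-U(x)|\le H.
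\]
Given $\tau$, the variable $\Gamma-\Lambda$ is a compensated sum of jumps with predictable quadratic variation $\Xi$. Thus $\E_x\Gamma^2\le2\E_x\Lambda^2+2\E_x\Xi$.

The displacement due to bounces is $B=x_\tau-x-\tau v_0=\sum_{0<s\le\tau}(\tau-s)(v_s-v_{s-})$. We set $\phi(x)=\E_xA\ge0$ and $b(x)=\E_xB$. By compensation,
\begin{equation}\label{eq:b}
b(x)=-\E_x\int_0^\tau2(\tau-s)(a_s)_+^2\,g_s\dd s.
\end{equation}

\begin{lemma}\label{lem:good}
There is a set $\cG$ with $\pi(\cG^c)\le5e^{-p}$ such that, for $x\in\cG$,
\[
|\nabla U(x)|\le C\epsilon,\quad \E_xA^2\le Cp^2,\quad \E_xH^2\le Cp\epsilon^2,\quad \E_x\Lambda^2\le Cp^2\epsilon^2,\quad \E_x\Xi\le Cp^{3/2}\epsilon.
\]
In particular, for $x\in\cG$, we have $\E_x|B|^2\le\E_x\Gamma^2\le C\eta^2$, and the probability of a bounce is at most $\E_xH\le C\eta^2$.
\end{lemma}

\begin{proof}
If $x\sim\pi$, then $(x_s,v_s)\sim\bar\pi$ given $\tau$, for each $s\le\tau$. Jensen's and Minkowski's inequalities give
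\[
\|\E_xA^2\|_{L^p(\pi)}\le\int_0^\infty e^{-t}\bigl(2t^2\|a^2\|_{L^{2p}(\bar\pi)}\bigr)^2\dd t\le Cp^2.
\]
In the same way, the $L^p(\pi)$ norms of $\E_xH^2$, $\E_x\Lambda^2$ and $\E_x\Xi$ are at most constant multiples of $\|a|\nabla U|\|_{2p}^2$, $\|a^2|\nabla U|\|_{2p}^2$ and $\|a^3|\nabla U|\|_p$. By \eqref{eq:grad} and independence, the five bounds therefore hold in $L^p(\pi)$. By Markov's inequality, a function exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.
\end{proof}

Let $x^1,x^2\in\cG$ and $r=|x^1-x^2|$. Applying \eqref{eq:bregman} in both directions gives
\begin{equation}\label{eq:ingood}
mr\le|\nabla U(x^1)|+|\nabla U(x^2)|+4G\le C\epsilon,\qquad |U(x^1)-U(x^2)|\le C\epsilon r.
\end{equation}

The next lemma uses \eqref{eq:bregman} to trade the error in the mean force for a difference of potentials. Convexity is used for the same purpose by \citet{LLa}, along an optimal transport map.

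\begin{lemma}\label{lem:drift}
Let $x^1,x^2\in\cG$, $\delta=x^1-x^2$ and $r=|\delta|$. Then
\[
\ip{\delta}{b(x^1)-b(x^2)}\le-\{\phi(x^1)-\phi(x^2)\}\{U(x^1)-U(x^2)\}+\{\phi(x^1)+\phi(x^2)\}\,\omega(r)+C\eta^2.
\]
\end{lemma}

\begin{proof}
The statement involves only marginal laws. We may therefore use two flights with the same duration and the same initial velocity. Then $|x^1_s-x^2_s-\delta|\le D:=\Gamma^1+\Gamma^2$ for $s\le\tau$. The function $\omega$ is concave, and $|\omega'(r)|\le C\epsilon$ by \eqref{eq:ingood}, so $\omega(|x^1_s-x^2_s|)\le\omega(r)+C\epsilon D$. Applying \eqref{eq:bregman} at $(x^1_s,x^2_s)$ gives
\[
-\ip{\delta}{g^1_s}\le U(x^2)-U(x^1)+\omega(r)+H^1+H^2+C\epsilon D+D|g^1_s|.
\]
Multiply by $2(\tau-s)(a^1_s)_+^2$, integrate, and use \eqref{eq:b}:
\[
\ip{\delta}{b(x^1)}\le\phi(x^1)\{U(x^2)-U(x^1)+\omega(r)\}+\E\bigl[A^1(H^1+H^2+C\epsilon D)+\Lambda^1D\bigr].
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:good}, the expectation is at most $C(p^{3/2}\epsilon+p\epsilon\eta)\le C\eta^2$. Exchange the two indices and add.
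\end{proof}

\subsection{Regular trajectories}

\begin{definition}[Regular sequence]
A sequence $(y_0,\ldots,y_n)$ is regular if all its terms lie in $\cG$ and, for $0\le j\le l\le n$,
\[
\Bigl|\sum_{k=j}^l\{\phi(y_k)-1\}\Bigr|\le C_1p^{3/2}\sqrt{l-j+1},\qquad |U(y_l)-U(y_j)|\le C_1p^2\epsilon\sqrt{l-j}.
\]
\end{definition}

Consecutive terms of a regular sequence form a regular sequence. The constant $C_1$ is fixed by the following lemma, whose proof is a forward--backward martingale decomposition in the manner of \citet{LZ}.

\begin{lemma}\label{lem:regular}
Let $(X_k)$ be a chain with kernel $K$ and $X_0\sim\pi$. If $C_1$ is a large enough constant, $(X_0,\ldots,X_n)$ is regular with probability at least $1-7(n+1)^2e^{-p}$.
\end{lemma}

\begin{proof}
Realise the chain by successive standard flights, and let $V_{k+1}$ be the final velocity of flight $k$, which goes from $X_k$ to $X_{k+1}$. Then $(X_{k+1},V_{k+1})\sim\bar\pi$. The later flights depend on the past only through $X_{k+1}$. Hence $V_{k+1}$ is independent of the $\sigma$-field generated by $X_{k+1}$ and the later flights.

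Let $f(x,v)$ have mean zero under $v\sim\cN(0,I)$ for every $x$. By the above, the variables $F_k=f(X_{k+1},V_{k+1})$ are martingale differences in reversed time. Suppose that $Y$ is a functional of a flight such that
\begin{equation}\label{eq:match}
\E_xY=\E_xf(x_\tau,v_\tau)\quad\text{for all }x,
\end{equation}
and let $Y_k$ be its value on flight $k$. Then the $Y_k-F_k$ are martingale differences in forward time. For martingale differences $d_k$ and $p\ge2$, one has $\|\sum d_k\|_p^2\le(p-1)\sum\|d_k\|_p^2$ \citep[Theorem 2.1]{Rio}. Applying this to both sequences,
\begin{equation}\label{eq:fb}
\Bigl\|\sum_{k=0}^{l-1}Y_k\Bigr\|_p\le\sqrt{pl}\,\bigl(\|Y_0\|_p+2\|f\|_{L^p(\bar\pi)}\bigr).
\end{equation}

We use this twice. In both cases \eqref{eq:match} holds because $\tau$ is independent of the dynamics without refreshment, and because $\E(\tau-s)_+$, $\PP(\tau>s)$ and the density of $\tau$ at $s$ all equal $e^{-s}$.
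\begin{enumerate}
\item Take $Y=\phi(x)-1$ and $f=2a_+^2-1$. Then $\|Y_0\|_p\le\|f\|_p\le Cp$.
\item Take $f=\ip v{\nabla U(x)}$ and $Y=U(x_\tau)-U(x)=\int_0^\tau f(x_s,v_s)\dd s$. Then $\|f\|_p\le C\sqrt p\,\epsilon$ and $\|Y_0\|_p\le\|\tau\|_p\|f\|_p\le Cp^{3/2}\epsilon$.
\end{enumerate}
By \eqref{eq:fb}, stationarity and Markov's inequality, each of the at most $2(n+1)^2$ inequalities in the definition fails with probability at most $e^{-p}$. A union bound and Lemma~\ref{lem:good} complete the proof.
\end{proof}

The cancellation that we need is deterministic. It is a discrete version of the estimate of \citet{Young} at the critical exponent, where a logarithm is lost.

\begin{lemma}\label{lem:young}
Let $(y^1_k)_{k<n}$ and $(y^2_k)_{k<n}$ be regular, with $1\le n\le e^p$. Put $u_k=U(y^1_k)-U(y^2_k)$ and $s_k=\phi(y^1_k)-\phi(y^2_k)$. Then
\[
\Bigl|\sum_{k<n}u_ks_k\Bigr|\le C\eta^2\bigl(|y^1_0-y^2_0|\sqrt n+n\bigr).
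\]
\end{lemma}

\begin{proof}
Let $I(j,l)=\sum_{k=j}^{l-1}(u_k-u_j)s_k$, so that $I(j,j+1)=0$. For $j<i<l\le n$, regularity gives
\[
|I(j,l)-I(j,i)-I(i,l)|=|u_i-u_j|\,\Bigl|\sum_{k=i}^{l-1}s_k\Bigr|\le Cp^{7/2}\epsilon\,(l-j).
\]
Halve the interval repeatedly. Each of the $\lceil\log_2n\rceil\le Cp$ levels contributes at most $Cp^{7/2}\epsilon n$, so $|I(0,n)|\le C\eta^2n$. Finally, \eqref{eq:ingood} gives $|u_0\sum_{k<n}s_k|\le C\epsilon p^{3/2}|y^1_0-y^2_0|\sqrt n$.
\end{proof}

\subsection{Contraction along regular trajectories}

Let $\Theta(y)=7\chi(1+192\chi)^2\,y/(1+y)$. This function is bounded and non-decreasing on $[0,\infty)$, and $\Theta'\ge7\chi$ on $[0,192\chi]$. Define
\[
\Psi(R)=\int_0^Rs^{-3/4}\exp\{-\Theta(\sqrt{ms})\}\dd s\quad\text{for }R\ge0,\qquad \Psi(R)=0\quad\text{for }R<0.
\]
When $\chi=0$, this is $4R_+^{1/4}$. For $R>0$ and $y=\sqrt{mR}$,
\begin{equation}\label{eq:Psi}
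cR^{-3/4}\le\Psi'(R)\le R^{-3/4},\qquad
\Psi''(R)=-\frac{\Psi'(R)}R\Bigl\{\frac34+\frac{y\Theta'(y)}2\Bigr\},\qquad
|\Psi'''(R)|\le CR^{-11/4}.
\end{equation}
The function $\Psi$ is non-decreasing, and it is concave on $[0,\infty)$. Hence $\Psi(R+R')\le\Psi(R)+\Psi(|R'|)$ for all real $R,R'$.

\begin{lemma}\label{lem:concave}
There are constants $r_*\ge1$ and $c_2\in(0,1)$ with the following property. Let $r_*\le r_0\le1/m$, $r\in(r_0/2,2r_0)$ and $|R-r^2|\le r_0^2/200$. Let $\mu=16Gr_0-mr_0^2/2$, and let $\beta$ have the law in \eqref{eq:betamom} associated with $r$. Then
\[
\E\,\Psi(R+2r\beta+\beta^2+\mu)\le\Psi(R)-c_2\,(r_0^{-2}+m)\,\Psi(r_0^2).
\]
\end{lemma}

\begin{proof}
We have $r_0^2/9\le R\le9r_0^2$ and $R\le1.02\,r^2$. For every real $h$,
\[
\Psi(R+h)\le\Psi(R)+\Psi'(R)h+\tfrac12\Psi''(R)h^2+C\Psi'(R)|h|^3/R^2.
\]
For $|h|\le R/2$ this is Taylor's formula. For $|h|>R/2$, \eqref{eq:Psi} shows that every other term is bounded in absolute value by a constant multiple of $\Psi'(R)|h|^3/R^2$.

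Take $h=2r\beta+\beta^2+\mu$, and note that $|\mu|\le Cr_0$. By \eqref{eq:betamom}, $\E h\le8+\mu$ and $\E|h|^3\le Cr_0^3$. For $r_*$ large,
\[
\E h^2\ge\mathrm{Var}(h)\ge4r^2\E\beta^2-Cr\ge31r^2\ge30R.
\]
With $y=\sqrt{mR}$, and increasing $r_*$ if necessary, we obtain
\[
\frac{\E\Psi(R+h)-\Psi(R)}{\Psi'(R)}\le8+\mu-15\Bigl\{\frac34+\frac{y\Theta'(y)}2\Bigr\}+\frac C{r_0}\le-3+\mu-7y\Theta'(y).
\]
Let $y_0=\sqrt m\,r_0$, so that $\mu=16\chi y_0-y_0^2/2$ and $y_0/3\le y\le3y_0$. If $y_0\ge64\chi$, then $\mu\le-y_0^2/4$. Otherwise $y\le192\chi$, and $7y\Theta'(y)\ge49\chi y_0/3\ge16\chi y_0$. In both cases the right-hand side is at most $-3-mr_0^2/4$. It remains to use $\Psi'(R)\ge c\,\Psi(r_0^2)/r_0^2$.
\end{proof}

Let $F(r)=\Psi(r^2)^{1/2}$ and $\mathcal V(r)=F(r)+\one\{r>0\}$ for $r\ge0$. The derivative of $\Psi(r^2)$ is $2r^{-1/2}e^{-\Theta(\sqrt m\,r)}$, which decreases. Hence $F$ is increasing, concave and subadditive, and $cr^{1/4}\le F(r)\le2r^{1/4}$.

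\begin{lemma}\label{lem:block}
Start the coupled chain from any fixed pair of points. Let $\sigma$ be the first $k$ for which one of the sequences $(X^i_0,\ldots,X^i_k)$, $i=1,2$, is not regular. There is a stopping time $\theta$, with $1\le\theta\le C/m$, such that
\[
\E\bigl[\mathcal V(r_\theta)\one\{\theta<\sigma\}\bigr]\le(1-c)\,\mathcal V(r_0).
\]
\end{lemma}

\begin{proof}
If $r_0=0$ or $\sigma=0$, take $\theta=1$. Otherwise both points lie in $\cG$, and $mr_0\le C\epsilon\le1$. Let $B_k$ be the difference between the displacements due to bounces in the two flights of iteration $k$. By \eqref{eq:beta} and Lemma~\ref{lem:good}, on $\{k<\sigma,\ r_k>0\}$,
\begin{equation}\label{eq:step}
\delta_{k+1}=(r_k+\beta_k)\hat\delta_k+B_k,\quad
\E[B_k\mid\cF_k]=b(X^1_k)-b(X^2_k),\quad
\E[|B_k|^2\mid\cF_k]\le C\eta^2.
\end{equation}

\emph{Step 1: short distances.} Suppose that $r_0\le r_*$, and take $\theta=1$. Since $r_0+\beta_0$ is non-negative with mean $r_0$, subadditivity and Jensen's inequality give $\E F(r_1)\le F(r_0)+C\eta^{1/4}$. Acceptance with no bounce leads to $r_1=0$. Therefore $\PP(r_1=0)\ge\PP(2\tau\xi\le-r_*)-C\eta^2$, where $\xi\sim\cN(0,1)$. For small $\eta$ we obtain $\E\mathcal V(r_1)\le\mathcal V(r_0)-c$. This suffices, because $\mathcal V(r_0)\le1+2r_*^{1/4}$.

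\emph{Step 2: the accumulated error.} From now on $r_0>r_*$. Let
\[
n=\Bigl\lceil\frac4{c_2(r_0^{-2}+m)}\Bigr\rceil,\qquad
\theta'=n\wedge\sigma\wedge\inf\{k:r_k\notin(r_0/2,2r_0)\}.
\]
Then $n\le Cr_0^2$ and $n\le C/m\le e^p$. Let $\mu$ be as in Lemma~\ref{lem:concave}. We have $|\mu|\le C\epsilon r_0$, and $4\omega(r_k)\le\mu$ for $k<\theta'$. Define $u_k$ and $s_k$ from the two chains as in Lemma~\ref{lem:young}. Squaring \eqref{eq:step} and using Lemma~\ref{lem:drift}, we find that, for $k<\theta'$,
\begin{equation}\label{eq:square}
r_{k+1}^2\le(r_k+\beta_k)^2+\mu+\zeta_k,
\end{equation}
where
\begin{align*}
\zeta_k={}&2\ip{\delta_k}{B_k-\E[B_k\mid\cF_k]}+\bigl(2|\beta_k||B_k|+|B_k|^2+C\eta^2\bigr)\\
&-2u_ks_k+\tfrac\mu2\{\phi(X^1_k)+\phi(X^2_k)-2\}.
\end{align*}
Let $J_l=\sum_{k<l}\zeta_k$. We bound the contributions of the four terms to $\E\max_{l\le\theta'}|J_l|$.
\begin{enumerate}
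\item The first term is a martingale difference. By \eqref{eq:step} and Doob's inequality, it contributes at most $C\eta r_0\sqrt n$.
\item The second is non-negative with conditional mean at most $C\eta$. It contributes at most $C\eta n$.
\item For $l\le\theta'$, both sequences $(X^i_k)_{k<l}$ are regular. By Lemma~\ref{lem:young}, the third term contributes at most $C\eta^2(r_0\sqrt n+n)$.
\item By regularity again, the fourth contributes at most $C|\mu|p^{3/2}\sqrt n\le C\eta^2r_0\sqrt n$.
\end{enumerate}
Since $n\le Cr_0^2$, it follows that
\begin{equation}\label{eq:J}
\E\max_{l\le\theta'}|J_l|\le C\eta r_0^2.
\end{equation}

\emph{Step 3: a supermartingale.} Let $\theta=\theta'\wedge\inf\{l\le\theta':|J_l|>r_0^2/200\}$ and $R_k=r_k^2-J_k$. For $k<\theta$, \eqref{eq:square} reads $R_{k+1}\le R_k+2r_k\beta_k+\beta_k^2+\mu$, and Lemma~\ref{lem:concave} applies given $\cF_k$. Summing over $k<\theta$,
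\[
\E\Psi(R_\theta)+c_2(r_0^{-2}+m)\Psi(r_0^2)\,\E\theta\le\Psi(r_0^2).
\]
This has two consequences. First, $\PP(\theta=n)\le\E\theta/n\le1/4$. Second, let
\[
S=\one\{\theta<\sigma\}\,\Psi(r_\theta^2)/\Psi(r_0^2).
\]
Since $\Psi(r_\theta^2)\le\Psi(R_\theta)+4|J_\theta|^{1/4}$, \eqref{eq:J} and Jensen's inequality give $\E S\le1+C\eta^{1/4}$.

\emph{Step 4: strict contraction.} By \eqref{eq:J}, $\PP(|J_\theta|>r_0^2/200)\le1/4$ for small $\eta$. With probability at least $1/2$, we therefore have either $\theta=\sigma$ or $r_\theta\notin(r_0/2,2r_0)$. In the first case $S=0$. In the second, the bounds on $\Psi'$ in \eqref{eq:Psi} keep $S$ away from $1$. In both cases $|\sqrt S-1|\ge c_3$ for a constant $c_3>0$. Thus, for small $\eta$,
\[
2\,\E\sqrt S=1+\E S-\E(\sqrt S-1)^2\le2+C\eta^{1/4}-c_3^2/2\le2-c_3^2/4.
\]
Hence $\E[\mathcal V(r_\theta)\one\{\theta<\sigma\}]\le1+(1-c_3^2/8)F(r_0)$. Since $r_0\ge1$, $F(r_0)$ is bounded below by a positive constant, and the claim follows.
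\end{proof}

\subsection{Forgetting the initial density}

Let $K^*$ be the adjoint of $K$ in $L^2(\pi)$. It describes the evolution of densities with respect to $\pi$. The next lemma follows the close-coupling and spectral profile method \citep{GMT,ALPW}, applied to flights without a bounce.

\begin{lemma}\label{lem:burn}
For non-negative $f\in L^2(\pi)$ and $n\ge Cm^{-1}\log(1/m)$,
\[
\|K^{*n}f\|_2\le\max\bigl(3\|f\|_1,\;e^{-cn}\|f\|_2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to flights without a bounce.} The operator $\mathcal R=\int_0^\infty e^{-t}Q_t\dd t$ is the resolvent of a strongly continuous contraction semigroup on $L^2(\bar\pi)$. The generator is dissipative, so $\|\mathcal Rg\|_2^2\le\ip g{\mathcal Rg}$ for all $g$. Equivalently, $\|2\mathcal R-I\|\le1$. Since $K$ is the compression of $\mathcal R$ to functions of $x$, we get $\|2K^*-I\|\le1$, that is, $\|K^*f\|_2^2\le\ip f{Kf}$.

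Flights without a bounce define a sub-Markov kernel $K_0\le K$, with Lebesgue density
\[
k_0(x,y)=\exp\Bigl\{-\int_0^1\ip{y-x}{\nabla U(x+s(y-x))}_+\dd s\Bigr\}\int_0^\infty e^{-t}\,\cN(y;x,t^2I)\dd t.
\]
The integrals in the exponent for $(x,y)$ and for $(y,x)$ differ by $U(y)-U(x)$. Hence the measure $\Pi(\mathrm dx,\mathrm dy)=\pi(\mathrm dx)K_0(x,\mathrm dy)$ is symmetric. As $K$ preserves $\pi$,
\begin{equation}\label{eq:dirichlet}
\|f\|_2^2-\|K^*f\|_2^2\ge\ip f{f-Kf}\ge\mathcal E(f):=\frac12\iint\{f(x)-f(y)\}^2\,\Pi(\mathrm dx,\mathrm dy).
\end{equation}

\emph{Step 2: overlap.} Let $|x-x'|\le1/10$ and
\[
D=\{y:\ip{y-x}{\hat g(x)}\le-1,\ |y-x|\le10\sqrt d\}.
\]
For $y\in D$ and $z\in\{x,x'\}$ we have $\ip{y-z}{\nabla U(x)}\le0$, and the segment $[z,y]$ stays within $10\sqrt d$ of $x$. The integral in the exponent of $k_0(z,y)$ is thus at most $110Ld\le1$. For $1\le t\le2$, the measure $\cN(x,t^2I)$ gives $D$ a mass of at least $0.158-1/25$, and it is within $0.04$ of $\cN(x',t^2I)$ in total variation. Therefore
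\[
\int k_0(x,y)\wedge k_0(x',y)\dd y\ge c_0
\]
for a universal constant $c_0>0$.

\emph{Step 3: conductance.} By \citet[Theorem 1.4]{BP}, a density proportional to $e^{-U_0-U_1}$, with $U_0$ $m$-strongly convex and $U_1$ $\chi\sqrt m$-Lipschitz, is the image of $\cN(0,I)$ under a map with Lipschitz constant $m^{-1/2}\exp(\chi^2/2+2\chi)$. Let $\Phi$ be the standard normal distribution function. By the Gaussian isoperimetric inequality, the $1/10$-neighbourhood of a set of $\pi$-measure $s\le1/2$ has measure at least
\begin{equation}\label{eq:iso}
\Phi\{\Phi^{-1}(s)+c\sqrt m\}\ge s+c's\sqrt{m\log(1/s)}.
\end{equation}
Let $\pi(E)=s\in(0,1/2]$, and put
\[
E_1=\{x\in E:K_0(x,E^c)<c_0/2\},\qquad E_2=\{x\in E^c:K_0(x,E)<c_0/2\}.
\]
By Step 2, any point of $E_1$ is more than $1/10$ away from any point of $E_2$. By symmetry, $\Pi(E\times E^c)\ge(c_0/4)\,\pi\{(E_1\cup E_2)^c\}$. If $\pi(E_1)\le s/2$, the last probability is at least $s/2$. Otherwise we apply \eqref{eq:iso} to $E_1$. In both cases,
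\[
\Pi(E\times E^c)\ge c\,s\,\psi(s),\qquad \psi(s)=1\wedge\sqrt{m\log(1/s)}.
\]

\emph{Step 4: spectral profile.} Let $g\ge0$ with $\pi(g>0)\le s\le1/2$. We apply Step 3 to the level sets of $g^2$, as in the proof of Cheeger's inequality:
\[
c\,\psi(s)\|g\|_2^2\le\frac12\iint|g(x)^2-g(y)^2|\,\Pi(\mathrm dx,\mathrm dy)\le\sqrt{2\mathcal E(g)}\,\|g\|_2.
\]
Now let $\|f\|_1=1$ and $u=\|f\|_2^2\ge8$, and take $g=(f-u/4)_+$. Then $\pi(g>0)\le4/u$. Also $g^2\ge f^2-uf/2$, so that $\|g\|_2^2\ge u/2$. Hence
\begin{equation}\label{eq:profile}
\mathcal E(f)\ge\mathcal E(g)\ge c\,u\,\{1\wedge m\log(u/4)\}.
\end{equation}

\emph{Step 5: iteration.} Normalise $\|f\|_1=1$. The sequence $y_k=\log(\|K^{*k}f\|_2^2/4)$ is non-increasing. If $y_n\le\log2$, then $\|K^{*n}f\|_2\le3$. Otherwise, \eqref{eq:dirichlet} and \eqref{eq:profile} give $y_{k+1}\le y_k-c(1\wedge my_k)$ for all $k<n$. If $y_{\lceil n/2\rceil}\le1/m$, we would have $y_n\le m^{-1}(1-cm)^{\lfloor n/2\rfloor}\le\log2$ by the assumption on $n$, a contradiction. Hence $y_k>1/m$ for all $k\le\lceil n/2\rceil$, and so $y_n\le y_0-cn/2$.
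\end{proof}

\subsection{Conclusion}

Start the coupled chain from $x^1,x^2\in\cG$, so that $\mathcal V(r_0)\le3m^{-1/4}$ by \eqref{eq:ingood}. Apply Lemma~\ref{lem:block} $j$ times in succession, using the strong Markov property. Since $\mathcal V\ge1$ on $(0,\infty)$, the probability that both chains are regular on each of the $j$ blocks and have not met is at most $3m^{-1/4}(1-c)^j$. This is at most $m$ for some $j\le C\log(1/m)$.

Let $N=\lceil C_2m^{-1}\log(1/m)\rceil$. We choose the constant $C_2$ so that the $j$ blocks end by step $N$, and so that Lemma~\ref{lem:burn} applies with $n=N$ and $e^{-cN}\le m$. Let $q(x)$ be the probability that a chain $(X_0,\ldots,X_N)$ with kernel $K$, started from $x$, is not regular. For every starting pair,
\begin{equation}\label{eq:phase}
\PP_{x^1,x^2}(r_N>0)\le m+q(x^1)+q(x^2),
\end{equation}
the bound being trivial outside $\cG\times\cG$. As $m$ is small, Lemma~\ref{lem:regular} gives
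\[
\|q\|_2^2\le\pi(q)\le7(N+1)^2m^7\le m^2.
\]

Return to Algorithm~\ref{alg:coupling}. Let $f^i_k$ be the density with respect to $\pi$ of the measure $\PP(X^i_k\in\cdot\,,\ \nu>k)$, and set
\[
\alpha_k=\PP(\nu>k)=\|f^i_k\|_1,\qquad \gamma_k=\max_{i=1,2}\|f^i_k\|_2\ge\alpha_k.
\]
The kernels $P_\Delta$ and $Q_t$ preserve $\bar\pi$, so they do not increase the $L^2$ norm of a density. Neither does marginalisation, and therefore $\gamma_0\le M$. This is the only place where $\Delta$ appears. Moreover $f^i_{k+n}\le K^{*n}f^i_k$, since $\{\nu>k+n\}\subset\{\nu>k\}\in\cF_k$.

By \eqref{eq:phase} and the Cauchy--Schwarz inequality,
\[
\alpha_{k+N}\le m\alpha_k+2m\gamma_k\le3m\gamma_k.
\]
Lemma~\ref{lem:burn}, applied over the next $N$ steps, then gives
\[
\gamma_{k+2N}\le\max(3\alpha_{k+N},\,m\gamma_{k+N})\le9m\gamma_k\le\sqrt m\,\gamma_k.
\]
The same lemma gives $\gamma_{k_0}\le3$ for $k_0=N+\lceil C\log M\rceil$. Consequently, for $n\ge k_0$,
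\[
\PP(\nu>n)\le3\,m^{\lfloor(n-k_0)/(2N)\rfloor/2}\le3m^{-1/2}e^{-cm(n-k_0)},
\]
and the final bound is trivially true for $n<k_0$.

Take $n=\lfloor t/2\rfloor$. As $T_n$ is a sum of $n+1$ independent $\mathrm{Exp}(1)$ variables, $\PP(T_n>t)\le2^{n+1}e^{-t/2}\le2e^{-t/7}$. Therefore
\[
\PP(\kappa>t)\le\PP(\nu>n)+\PP(T_n>t)\le Cm^{-1/2}e^{-cm(t-2k_0)}.
\]
Absorbing $2k_0$ and the prefactor into $t_0=C\{m^{-1}\log(1/m)+\log M\}$ gives \eqref{eq:main} for $\lambda=1$. Undoing the rescaling completes the proof. \qed

\section{Proofs of Corollary~\ref{cor:cost} and Proposition~\ref{prop:lower}}\label{app:cost}

We return to the original units, with $G=\chi\sqrt m$. Inequality \eqref{eq:bregman} holds unchanged.

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
\emph{The cold start.} Let $g=\nabla U(x_\circ)$ and $y=x-x_\circ$. By \eqref{eq:bregman} and smoothness,
\[
\frac m4|y|^2-\frac{(|g|+2G)^2}m\le U(x)-U(x_\circ)\le\ip gy+\frac L2|y|^2.
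\]
By the upper bound, the position density in \eqref{eq:cold} is at most $\{L/(2\pi)\}^{d/2}e^{-U(x)+U(x_\circ)}$. The lower bound controls the normalising constant of the target. Together they give
\[
M^2\le\sup\frac{\mathrm d\pi_0}{\mathrm d\bar\pi}\le(2L/m)^{d/2}\exp\{(|g|+2G)^2/m\}.
\]
Hence $\log M\le C\lambda^2/m$ and $t_0\le C(\lambda/m)\log(\lambda^2/m)$. The first statement follows from \eqref{eq:main}.

\emph{Mean and variance.} Let $\Delta=\lambda/m$. The $L^2$ norms of the terms of the series in \eqref{eq:drg} sum to at most
\[
2\sum_{n\ge k}\PP(\kappa>n\Delta)^{1/2}\le Ce^{-c(k-t_0/\Delta)/2}.
\]
The expectations thus telescope, and \eqref{eq:tv} shows that the mean is $\bar\pi(h)$. If the constant in $k$ is large enough, the displayed bound and $\|\pi_0P_{k\Delta}-\bar\pi\|_{\mathrm{TV}}$ are both at most $\varepsilon/9$. The variable $h(Z^1_{k\Delta})-\bar\pi(h)$ is bounded by $2$, and its second moment is then at most $\mathrm{Var}_{\bar\pi}(h)+4\varepsilon/9$. Adding the series increases the second moment by at most $4\varepsilon/9+\varepsilon^2/81$, which gives the variance bound.

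\emph{Cost.} A flight uses one gradient at its start and one for each proposed bounce. Between bounces, $\ip{v_s}{\nabla U(x_s)}$ is $L|v_0|^2$-Lipschitz in $s$, and it is non-positive just after a bounce. At time $s$ of the flight, bounces other than the first therefore have rate at most $L|v_0|^2s$. Under \eqref{eq:thin}, rejected proposals have rate at most $2L|v_0|^2s$. From any position, a standard flight thus uses on average at most $2+3Ld/\lambda^2\le3$ gradients.

To compute \eqref{eq:drg}, we need $Z^1$ up to time $\max(k\Delta,\Delta+\kappa)$ and $Z^2$ up to time $\kappa$. The expected number of flights is at most $2+\lambda k\Delta+2\E\nu$, and $\E\nu\le\lambda\E\kappa$ by Wald's identity. Each flight is standard given the information that decides whether it is needed. The expected cost is therefore at most three times the expected number of flights, plus one evaluation at $x_\circ$.
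\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider first the stationary BPS, and let $\Sigma_t$ be the sum of $\ip u{v_{s-}}$ over the refreshment times $s\le t$. Given these times, each $v_{s-}$ is $\cN(0,I)$ and independent of the later trajectory, as in Lemma~\ref{lem:regular}. Hence $\E\Sigma_t^2=\lambda t$. The compensated sum $\Sigma_t-\lambda\ip u{x_t-x_0}$ also has second moment $\lambda t$. Consequently $\E\ip u{x_t-x_0}^2\le4t/\lambda$.

Let $t=\lambda/(5120\,m)$ and $\ell=1/(8\sqrt m)$. Since $\pi_0\le2\bar\pi$,
\[
\PP_{\pi_0}(\ip u{x_t}\le0)\le2\,\pi(0<\ip ux<\ell)+\frac{8t}{\lambda\ell^2}\le\frac1{10}+\frac1{10}.
\]
By \eqref{eq:tv}, $\PP_{\pi_0}(\ip u{x_{t+\Delta}}\le0)\ge9/20$ for large $\Delta$. For any $\Delta$-coupling, $\PP(\kappa>t)$ is at least the difference between these two probabilities, which is at least $1/4$.
\end{proof}

\end{document}
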